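\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Well-Posed $N$-Player LQ Games with Sequentially Revealed Costs:\\
Logarithmic Regret against Stable Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

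\begin{abstract}
We study $N$-player general-sum linear-quadratic (LQ) feedback games with process noise, whose cost matrices are disclosed to all players one stage at a time. The preview window may have length zero. No potential is assumed, and the coupled Riccati recursion need not converge. We assume stabilisability, bounded costs with positive definite state weights, and that the recursion is nonsingular and uniformly bounded whenever the law of the costs is known.
The players forecast their next value matrices and play the resulting stage equilibrium. This gives two guarantees over $T$ stages.
First, fix a Lipschitz family of feedback gains with $d$ parameters, and let the noise be nondegenerate. On every cost sequence, no player saves more than $O(d\log T)$ by switching to a member of the family that keeps the state bounded in mean square. The feedback reactions of the opponents are counted.
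Second, suppose that the costs have an unknown law $\mu$ and that the stage equilibria are uniformly stabilising. Forecasts from a prior $\nu$ then give an $\varepsilon$-Nash equilibrium against all causal deviations, with $\varepsilon=O(1+\KL(\mu\|\nu))$ uniformly in $T$.
Without the two stability conditions, the bounds grow by at most a factor $T^{1/p}$, where $p>1$ depends on the game. One-player examples show that both orders are optimal, and that a power of $T$ is unavoidable without stability.
\end{abstract}

\section{INTRODUCTION}
Noncooperative dynamic games describe selfish agents acting on a shared system, and linear-quadratic (LQ) games are their basic tractable class \cite{basar}. A feedback Nash equilibrium is computed backwards from the last stage, so it requires either all future costs or their law. The users of a community battery, whose costs follow the weather, know neither.

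Chen, Molloy and Shames \cite{chen} formulated the LQ game in which costs are revealed sequentially through a preview window. For two players, noise-free dynamics and a potential structure, they bounded the \emph{price of uncertainty}, which is the average cost of an online policy minus that of the equilibrium computed in hindsight. They left open the case of $N$ players and the connection with $\varepsilon$-Nash equilibria. The latter matters because a selfish player follows an online policy only if little is gained by leaving it. We ask how small this gain can be made when there is no potential, the noise persists, and the window is fixed.

The main obstacle is that the coupled Riccati recursion of a general-sum game need not forget its terminal condition. Salizzoni, Hall and Kamgarpour \cite{salizzoni} observe several attracting fixed points, cycles and nonconvergent orbits in simulations. The guarantees of \cite{huang} for truncated horizons require the recursion to converge. An accurate prediction of future costs therefore need not give an accurate prediction of equilibrium gains.

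We do not try to approximate any particular equilibrium. The players forecast the value matrices that \emph{their own algorithm} will produce at the next stage. We show that a profitable deviation can be converted into a profitable bet against these forecasts. It is then enough to issue forecasts against which the relevant bets fail. No stability property of the Riccati recursion enters.

For one controller with adversarial costs, regret $O(\sqrt T)$ against stable linear feedback was proved in \cite{cohen}, and polylogarithmic regret in \cite{agarwal,simchowitz}. The closest multi-player result that we know is that of Barakat et al.\ \cite{barakat}. They obtain regret $\tilde O(\sqrt T)$ when the \emph{input sequences} of the opponents are frozen, and equilibrium guarantees for common interests. Feedback equilibria require freezing the \emph{feedback laws} of the opponents, so that they react to a deviation. We do this, which makes our regret a policy regret in the sense of \cite{arora}. The control papers just cited are stronger in other respects. They give efficient algorithms and observe each cost only after acting, and \cite{barakat} allows private costs and adversarial disturbances. We keep the information pattern of \cite{chen}.

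Several of our tools are borrowed. Defeating a gambler by a fixed-point argument is defensive forecasting \cite{levin,vovk}, which was applied to expert advice in \cite{chernov}. Calibrated forecasts were linked to equilibria of repeated static games in \cite{fostervohra,kakade}. Bayesian learning leads to equilibrium in discounted repeated games \cite{kalai}, and relative entropy is a standard measure of its cost \cite{gossner,merhav}. Comparison with a convex combination is familiar from square-loss learning \cite{liang}, and temporary switching to a stabilising gain from safe control \cite{lu}. The new steps are to forecast value matrices, and to convert deviations into bets for an undiscounted game with unbounded states and inputs (Lemma~\ref{lem:bet}).

Under the well-posedness assumptions of Section~\ref{sec:assumptions}, we obtain:
\begin{enumerate}
\item an online linear feedback policy whose regret against a stable deviation of prior weight $\omega$ is $O(1+\log(1/\omega))$ on every cost sequence, and hence $O(d\log T)$ against the stable members of a Lipschitz $d$-parameter family of gains under nondegenerate noise (Theorem~\ref{thm:adv}, Corollary~\ref{cor:param});
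\item for uniformly stable games, an $\varepsilon$-Nash equilibrium against all causal deviations, with $\varepsilon$ of the order of one plus the relative entropy between the law of the costs and the players' prior (Theorem~\ref{thm:kl});
\item versions of both bounds without these stability conditions, larger by a factor $T^{1/p}$ with $p>1$;
\item lower bounds showing that the first two orders are optimal, and that a power of $T$ is necessary in the third (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:problem} sets up the game. Section~\ref{sec:approach} gives the algorithm and the theorems, Section~\ref{sec:example} applies them to a community battery, and Section~\ref{sec:conclusion} lists open questions. Proofs are in the Appendix.

\paragraph*{Notation}
We write $\mathbb N_T=\{1,\dots,T\}$, and $[H]_{ij}$ for a block of $H$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_1$ is the trace norm, and $\|x\|_H^2=x^\tp Hx$. The spectral radius is $\rho(\cdot)$. For tuples of symmetric matrices, $\langle G,P\rangle=\sum_i\tr(G^iP^i)$. Logarithms are natural, and $\KL(\mu\|\nu)=\sum\mu\log(\mu/\nu)$.

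\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{$N$-Player LQ Game with Sequentially Revealed Costs}
There are $N\ge1$ players, and the state $x_t\in\mathbb R^n$ obeys
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in\mathbb N_T,
\end{equation}
where $B=[B^1,\dots,B^N]$ and $u_t$ stacks the inputs $u_t^i\in\mathbb R^{n_i}$. The vectors $x_1,w_1,\dots,w_T$ are independent with known laws, $\E w_t=0$ and $\E w_tw_t^\tp=\Omega\succeq0$. The costs of stage $t$ are $\theta_t=(Q^i_{t+1},R^i_t)_{i=1}^N$ and lie in a known compact set $\cC$. For a sequence $\bth\in\cC^T$, player $i$ pays
\[
J^i=\E\sum_{t=1}^T\big(x_{t+1}^\tp Q^i_{t+1}x_{t+1}+u_t^\tp R_t^iu_t\big).
\]
The symbol $\E$ always averages over $x_1$ and the noise with $\bth$ fixed. Thus the costs do not depend on the noise. When $\bth$ is random with law $\mu$, we write $\E_\mu$ for the average over $\bth$. All such laws have countable support.

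Given a preview length $W\ge0$, at time $t$ all players know
\[
\cH_t=(\theta_1,\dots,\theta_{\min(t+W,T)}).
\]
A \emph{strategy} $\sigma$ of player $i$ chooses $u^i_t$ as a function of $\cH_t$ and the states observed so far. It is Borel in the states and produces square-integrable inputs for every $\bth$. The policies $\Pi$ that we construct are linear, $u_t=K_tx_t$, with $K_t$ a function of $\cH_t$ alone.

If player $i$ switches to $\sigma$, we denote the state by $y_t$, with $y_1=x_1$ and the same noise. Each opponent $j$ then applies $K_t^jy_t$, where $K_t^j$ is the $j$-th block row of $K_t$.

\begin{definition}[Regret and Nash gap]
For a strategy $\sigma$ of player $i$ and a law $\mu$, let
\begin{align*}
\Reg(\sigma;\bth)&=J^i(\Pi;\bth)-J^i(\sigma,\Pi^{-i};\bth),\\
\Gap_\mu(\Pi)&=\max_i\,\sup_\sigma\ \E_\mu\Reg(\sigma;\bth).
\end{align*}
\end{definition}

So $\Pi$ is an $\varepsilon$-Nash equilibrium under $\mu$, judged from the start of the game, exactly when $\Gap_\mu(\Pi)\le\varepsilon$. Here $\varepsilon$ is a total over all $T$ stages. If $\mu$ is a point mass $\delta_{\bth}$, the supremum includes the best response in hindsight. For $N=1$, $\Gap_{\delta_{\bth}}$ is the price of uncertainty of \cite{chen}.

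\subsection{Technical Assumptions and Preliminary Results}\label{sec:assumptions}
Fix constants $0<h\le1\le\kappa$.

\begin{assumption}\label{as:bounds}
On $\cC$ we have $2hI\preceq Q^i\preceq\kappa I$ and $0\preceq R^i\preceq\kappa I$. There is a gain $\bar K$ with $\rho(A+B\bar K)<1$. The numbers $\|A\|$, $\|B\|$, $\|\bar K\|$, $\E\|x_1\|^2$ and $\tr\Omega$ are at most $\kappa$.
\end{assumption}

Let $\theta=(Q^i,R^i)_i\in\cC$, and let $F=(F^i)_i$ be a tuple of positive semidefinite matrices. Consider the stage game in which player $i$ minimises $\|Ax+Bu\|^2_{Q^i+F^i}+\|u\|^2_{R^i}$. Define $\Theta=\Theta(\theta,F)$ by
\[
[\Theta]_{ij}=[R^i]_{ij}+B^{i\tp}(Q^i+F^i)B^j .
\]
If $\Theta$ is invertible, the stage game has the unique equilibrium $u=K(\theta,F)x$, with values $x^\tp\cR^i(\theta,F)x$, where
\begin{align*}
K(\theta,F)&=-\Theta^{-1}\operatorname{col}_i\big(B^{i\tp}(Q^i+F^i)A\big),\\
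\cR^i(\theta,F)&=K^\tp R^iK+(A+BK)^\tp(Q^i+F^i)(A+BK).
\end{align*}
Define sets of tuples backwards in time by
\begin{equation}\label{eq:sets}
\cP_T=\{0\},\qquad \cP_{t-1}=\operatorname{conv}\cR(\cC\times\cP_t).
\end{equation}

\begin{assumption}\label{as:solvable}
For all $t\in\mathbb N_T$, $\theta\in\cC$ and $F\in\cP_t$, the matrix $\Theta(\theta,F)$ is invertible, $\|K(\theta,F)\|\le\kappa$, and $\|\cR^i(\theta,F)\|\le\kappa$ for all $i$.
\end{assumption}

The sets $\cP_t$ are then compact and convex. We call a game \emph{well posed} if both assumptions hold with $h$ and $\kappa$ independent of $T$.

Assumption~\ref{as:solvable} says that the game is regular once its probabilistic description is known. Indeed, for a known law, backward induction gives the feedback Nash gains $K(\theta_t,F_t)$, where $F_t$ is the conditional expectation of $\cR(\theta_{t+1},F_{t+1})$. The set $\cP_t$ collects the values of $F_t$ that arise as the law and the public information about future costs vary. Some such condition is needed, since a stage game with singular $\Theta$ may have no equilibrium.

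Some of our conclusions are stronger under an additional property.

\begin{definition}
The game is \emph{$\bar m$-stable} if $\E\|x_t\|^2\le\bar m$ for all $t\le T+1$ under $u_t=K(\theta_t,F_t)x_t$, for every choice of $\theta_t\in\cC$ and $F_t\in\cP_t$. It is \emph{uniformly stable} if $\bar m$ can be taken independent of $T$.
\end{definition}

\begin{proposition}\label{prop:classes}
Under Assumption~\ref{as:bounds}, the following games are well posed after enlarging $\kappa$.
\begin{enumerate}[(a)]
\item Games with a common $Q^i=Q$ in which either $R^i=R\succ0$ for all $i$, or each $R^i$ has the single nonzero block $[R^i]_{ii}\succ0$ and $B^i[R^i]_{ii}^{-1}B^{i\tp}$ does not depend on $i$.
\item Games with scalar state and inputs, $B^i\ne0$, and diagonal $R^i$ with $[R^i]_{ii}>0$. They are uniformly stable if $|A|<1+\sum_i(B^i)^2Q^i/[R^i]_{ii}$ on $\cC$.
\item Games with $\|A\|<1$, with the block matrix $R^{\rm p}=([R^i]_{ij})_{ij}$ invertible on $\cC$, and with $\|B\|$ small enough given $A$ and $\cC$. They are uniformly stable.
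\end{enumerate}
\end{proposition}

The second condition in (a) extends the relation $b_1^2/r_{1,t}=b_2^2/r_{2,t}$ of the example in \cite{chen}. Cases (b) and (c) do not require the players' costs to be aligned.

\section{PROPOSED APPROACH AND REGRET ANALYSIS}\label{sec:approach}

\subsection{Algorithm}
The algorithm has two levels $L<M$ as parameters. Every player runs the same computation, with the same tie-breaking.

\paragraph{Play}
At time $t$ the players choose a forecast $F_t\in\cP_t$ from $\cH_t$ and set
\[
P_t=\cR(\theta_t,F_t),\qquad P_{T+1}=0 .
\]
The tuple $F_t$ is a forecast of $P_{t+1}$. Although $P_{t+1}$ depends on the next forecast, \eqref{eq:sets} ensures that $P_{t+1}\in\cP_t$. At a \emph{regular} stage the players use $K_t=K(\theta_t,F_t)$.

\paragraph{Safeguard}
Let $\Sigma_t=\E x_tx_t^\tp$ and $m_t=\tr\Sigma_t$. These are computed from the past gains, assuming that nobody has deviated. If $m_t>M$ and no recovery is in progress, a \emph{recovery} starts: the players use $\bar K$ at stages $t,\dots,t+\tau-1$. The constant $\tau$ is fixed in Lemma~\ref{lem:safe}. All stages outside recoveries are regular.

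\paragraph{Defensive forecasts}
A \emph{deviation rule} of player $i$ has the form
\[
u^i_t=\sigma_t(\cH_t,F_1,\dots,F_t,y_1,\dots,y_t).
\]
It is continuous in $F_t$, Borel in the states, and bounded by a constant times $1+\sum_{s\le t}\|y_s\|$. It may thus be nonlinear, use memory and the preview, and respond to the opponents' current gains.

Fix countably many rules $\sigma^k$, belonging to players $i_k$, and weights $\omega_k>0$ that sum to one. Each rule has a \emph{stake} $S^k_t$. This is a symmetric matrix, given explicitly in \eqref{eq:stake}, that depends only on $\cH_t$ and $F_1,\dots,F_t$. The \emph{wealth} of the rule is
\begin{equation}\label{eq:wealth}
Z^k_t=\prod_{s<t}\Big(1+\tr\big(S^k_s(P^{i_k}_{s+1}-F_s^{i_k})\big)\Big).
\end{equation}
At time $t$, both $Z_t^k$ and $S_t^k$ are functions of the candidate forecast $F=F_t$. Put
\[
G_t^i(F)=\sum_{k:\,i_k=i}\omega_kZ_t^k(F)S_t^k(F).
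\]
The players choose $F_t\in\cP_t$ such that
\begin{equation}\label{eq:vi}
\langle G_t(F_t),P-F_t\rangle\le0\qquad\text{for all }P\in\cP_t .
\end{equation}

\paragraph{Bayesian forecasts}
Alternatively, the players fix a prior $\nu$ on $\cC^T$ and define, backwards in $t$,
\begin{equation}\label{eq:bayes}
F_t=\E_\nu[P_{t+1}\mid\cH_t]\in\cP_t .
\end{equation}
On histories of prior probability zero, $F_t\in\cP_t$ is arbitrary.

\subsection{Regret Analysis}
In Theorems~\ref{thm:adv} and~\ref{thm:kl} and Corollary~\ref{cor:param}, the constants $C,C'\ge1$ and $p\in(1,2]$ depend only on $h$, $\kappa$ and $A+B\bar K$. In particular, they do not depend on $T$ or $W$. The levels are any numbers with $L\ge C$ and $M\ge CL$. For a deviation, let
\[
T_L=\#\{t\le T+1:\ \E\|x_t\|^2>4L\text{ and }\E\|y_t\|^2>L\}\le T
\]
count the times at which both trajectories are large.

\begin{theorem}[Arbitrary costs]\label{thm:adv}
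Under Assumptions~\ref{as:bounds} and~\ref{as:solvable}, problem \eqref{eq:vi} always has a solution. With defensive forecasts, for every $\bth\in\cC^T$ we have $\max_t\E\|x_t\|^2\le CM$ and, for every $k$,
\begin{equation}\label{eq:main}
\Reg(\sigma^k;\bth)\le CM\Big(1+\log\frac1{\omega_k}+\Big(\frac LM\Big)^pT_L\Big).
\end{equation}
\end{theorem}

Two choices of the levels are of interest. With $M=CL$,
\[
\Reg(\sigma^k;\bth)\le C^2L\,\big(1+\log(1/\omega_k)\big)
\]
whenever the deviation is \emph{stable}, in the sense that $\max_t\E\|y_t\|^2\le L$. The same bound holds for all the rules if the game is $4L$-stable, because the safeguard then never acts and $T_L=0$. This bound is free of $T$, although persistent noise makes the costs grow linearly. With $L=C$ and $M=C^2T^{1/p}$, every rule has regret $O(T^{1/p}(1+\log(1/\omega_k)))$, whether or not it is stable.

\begin{corollary}[Families of gains]\label{cor:param}
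Suppose in addition that $\Omega\succeq hI$. For each player $i$, let $u^i_t=\hat K^i_t(\xi)y_t$, with $\xi\in[-1,1]^d$, be deviation rules whose gains depend on $\cH_t$ and $F_1,\dots,F_t$. Assume that, for some $\ell\ge1$,
\[
\|\hat K^i_t(\xi)\|\le\ell,\qquad\|\hat K^i_t(\xi)-\hat K^i_t(\xi')\|\le\ell\|\xi-\xi'\|_\infty .
\]
Then defensive forecasts for a finite subfamily ensure that, for all $i$, $\xi$ and $\bth$, the regret is at most
\[
C'M\big(d\log(2\ell MT)+\log N+(L/M)^pT\big).
\]
The last term can be omitted if the rule $\xi$ has $\max_t\E\|y_t\|^2\le L/4$, or if the game is $4L$-stable.
\end{corollary}

Constant gains of bounded norm form such a family, with $d=n\max_in_i$. So do gain schedules that are linear in finitely many bounded features of the preview. The next theorem places no restriction on the causal deviation.

\begin{theorem}[Costs with an unknown law]\label{thm:kl}
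Under Assumptions~\ref{as:bounds} and~\ref{as:solvable}, the policy with Bayesian forecasts from any prior $\nu$ satisfies, for every law $\mu$,
\[
\Gap_\mu(\Pi)\le CM\big(1+\KL(\mu\|\nu)+(L/M)^pT\big).
\]
If the game is $4L$-stable and $M=CL$, then
\begin{equation}\label{eq:kl}
\Gap_\mu(\Pi)\le C^2L\,\big(1+\KL(\mu\|\nu)\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:codes}
In a uniformly stable game, \eqref{eq:kl} turns every universal code into an approximate equilibrium.
\begin{enumerate}[(i)]
\item For countably many laws $\mu_k$, the prior $\sum_k\omega_k\mu_k$ gives one policy with gap $O(1+\log(1/\omega_k))$ under each $\mu_k$.
\item If $|\cC|=s$, the Krichevsky--Trofimov prior has $\KL(\mu\|\nu)=O(s^{j+1}\log T)$ for all time-homogeneous Markov laws of order $j$ \cite{kt,merhav}. The gap obeys the same bound.
\item Suppose that a prefix code describes $\bth$ in $b$ bits. Kraft's inequality gives a prior, depending only on the code, with $\nu(\bth)\ge2^{-b}$. Taking $\mu=\delta_{\bth}$ shows that the online policy is an $O(1+b)$-Nash equilibrium of the game \emph{in hindsight}.
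\end{enumerate}
Without uniform stability, suppose that $1+\KL(\mu\|\nu)\le D\le T$. The levels $L=C$ and $M=C^2(T/D)^{1/p}$ give a gap $O(T^{1/p}D^{1-1/p})$. This is $o(T)$ whenever $D=o(T)$.
\end{remark}

These orders cannot be improved, even for one player.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N=n=n_1=1$, $W=0$ and $B=Q_t=1$, and let $x_1$ and the $w_t$ be standard normal.
\begin{enumerate}[(i)]
\item The game with $A=1$ and $R_t\in\{0,1\}$ is well posed and uniformly stable. Let $3$ divide $T$. Let $\mathcal M$ be the set of laws under which $(R_{3j-2},R_{3j-1},R_{3j})=(1,b_j,0)$ and $\Pr(b_j=1\mid b_1,\dots,b_{j-1})\in[\frac14,\frac34]$ for all $j$. For every strategy $\Pi$ there is a law $\nu$ such that
\[
\Gap_\mu(\Pi)\ge\KL(\mu\|\nu)/500\qquad\text{for all }\mu\in\mathcal M .
\]
\item For each $\epsilon\in(0,1)$ there is $\bar R\ge1$ such that the game with $A=2$ and $R_t\in\{0,\bar R\}$ is well posed and has the following property. For all large $T$ there are two laws $\mu_1,\mu_2$ such that $\max_j\Gap_{\mu_j}(\Pi)\ge T^{1-\epsilon}$ for every strategy $\Pi$.
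\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is a converse to \eqref{eq:kl} for every subclass of $\mathcal M$. Both parts also apply to Theorem~\ref{thm:adv}. With one player, the $\mu$-optimal strategy $\sigma_\mu$ is a deviation rule that does not depend on $\Pi$, and $\max_{\bth}\Reg(\sigma_\mu;\bth)\ge\Gap_\mu(\Pi)$.

Recall that $\max_\mu\KL(\mu\|\nu)$ is at least the mutual information between a randomly drawn $\mu$ and $\bth$ \cite{merhav}. Drawing the biases of $k\le T/3$ independent bits from $\{\frac14,\frac34\}$ shows that $2^k$ rules force regret of order $k$. Next, interleave $d$ i.i.d.\ streams of bits, with independent biases uniform on $[\frac14,\frac34]$. Each stream has mutual information $\frac12\log(T/d)+O(1)$ with its bias \cite{clarke}. This forces regret of order $d\log(T/d)$ in Corollary~\ref{cor:param} when $T/d$ is large. Finally, (ii) shows that two unstable rules can force regret $T^{1-\epsilon}$, so no single $p>1$ serves all games.
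\end{remark}

\begin{remark}
Problem \eqref{eq:vi} is a variational inequality in $Nn(n+1)/2$ variables. Solving it to tolerance $1/T$ only adds $\log2$ inside the bracket of \eqref{eq:main}. We make no claim of computational efficiency: the subfamily in Corollary~\ref{cor:param} has size exponential in $d$, and \eqref{eq:bayes} is a recursion over histories. The constants given by our proof can be exponentially large in the parameters of the game.
\end{remark}

\section{EXAMPLE}\label{sec:example}
Take the battery coordinate of the model in \cite{chen}, now with $N$ users and noise:
\[
x_{t+1}=ax_t-\sum_ib_iu_t^i+w_t .
\]
User $i$ pays $q^i_tx_{t+1}^2+r^i_t(u_t^i)^2$ at stage $t$. As in \cite{chen}, let $a=1.6$, and let $q_t^i$ and $b_i^2/r_t^i$ lie in $[10,110]$. We allow these numbers to differ arbitrarily between users, which removes the symmetry used there to obtain a potential.

By Proposition~\ref{prop:classes}(b), the game is well posed and uniformly stable. With nondegenerate noise and no preview, Corollary~\ref{cor:param} gives a schedule from which no user saves more than $O(\log T)$ by adopting a constant gain in a prescribed bounded range, whatever the weather. If the costs follow an unknown Markov chain on $s$ known values, Theorem~\ref{thm:kl} gives a schedule from which no user saves more than $O(s^2\log T)$ in expectation by any causal strategy.

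Extending the last known cost into the future, which is the prediction used in \cite{chen}, does not achieve this under noise. In the game of Theorem~\ref{thm:lower}(i), let the $R_t$ be independent and uniform on $\{0,1\}$. When $R_t=1$ and $t<T$, that prediction gives $F_t\ge\frac12$, while the correct forecast is at most $\frac3{10}$. By \eqref{eq:squares} below, the corresponding gains have a Nash gap linear in $T$.

Proposition~\ref{prop:classes}(b) also gives well-posedness for $a=5$, $b_1=b_2=1$, $q^1=q^2=r^1=1$ and $r^2=2$. For these values, \cite{salizzoni} finds two attracting fixed points of the Riccati recursion. The general bounds of Theorems~\ref{thm:adv} and~\ref{thm:kl} apply to every compact set of positive weights that contains this point.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
In a well-posed LQ game with public costs, the incentive to leave an online policy for a stable deviation from a prescribed family can be made as small in order as in one-player control. This needs no potential, no convergent Riccati recursion and no long preview. Under an unknown law of the costs, the Nash gap is controlled by relative entropy. It remains open whether the forecasts can be computed efficiently, whether the same rates hold with private costs, and what the best exponent $p$ is for a given game.

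\begin{thebibliography}{99}
\bibitem{basar} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1998.
\bibitem{chen} Y. Chen, T. L. Molloy and I. Shames, ``Two-player dynamic potential LQ games with sequentially revealed costs,'' arXiv:2503.20234, 2025.
\bibitem{salizzoni} G. Salizzoni, S. Hall and M. Kamgarpour, ``Bridging finite and infinite-horizon Nash equilibria in linear quadratic games,'' arXiv:2508.20675, 2025.
\bibitem{huang} S. Huang, X. Yang, Y. Mu and W. Mei, ``On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games,'' arXiv:2506.19565, 2025.
\bibitem{cohen} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar, ``Online linear quadratic control,'' \emph{ICML}, 2018.
\bibitem{agarwal} N. Agarwal, E. Hazan and K. Singh, ``Logarithmic regret for online control,'' \emph{NeurIPS}, 2019.
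\bibitem{simchowitz} M. Simchowitz, ``Making non-stochastic control (almost) as easy as stochastic,'' \emph{NeurIPS}, 2020.
\bibitem{barakat} A. Barakat, J. Lazarsfeld, G. Piliouras and A. Varvitsiotis, ``Online learning in stabilized linear dynamical games with adversarial disturbances,'' arXiv:2506.18814.
\bibitem{arora} R. Arora, M. Dinitz, T. V. Marinov and M. Mohri, ``Policy regret in repeated games,'' \emph{NeurIPS}, 2018.
\bibitem{levin} L. A. Levin, ``Uniform tests of randomness,'' \emph{Soviet Math. Dokl.}, vol. 17, 1976.
\bibitem{vovk} V. Vovk, A. Takemura and G. Shafer, ``Defensive forecasting,'' \emph{AISTATS}, 2005.
\bibitem{chernov} A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk, ``Supermartingales in prediction with expert advice,'' \emph{Theoret. Comput. Sci.}, vol. 411, 2010.
\bibitem{fostervohra} D. P. Foster and R. V. Vohra, ``Calibrated learning and correlated equilibrium,'' \emph{Games Econ. Behav.}, vol. 21, 1997.
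\bibitem{kakade} S. M. Kakade and D. P. Foster, ``Deterministic calibration and Nash equilibrium,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{kalai} E. Kalai and E. Lehrer, ``Rational learning leads to Nash equilibrium,'' \emph{Econometrica}, vol. 61, 1993.
\bibitem{gossner} O. Gossner, ``Simple bounds on the value of a reputation,'' \emph{Econometrica}, vol. 79, 2011.
\bibitem{merhav} N. Merhav and M. Feder, ``Universal prediction,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' \emph{COLT}, 2015.
\bibitem{lu} Y. Lu and Y. Mo, ``Ensuring the safety of uncertified linear state-feedback controllers via switching,'' \emph{IEEE CDC}, 2022.
\bibitem{kt} R. E. Krichevsky and V. K. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
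\bibitem{clarke} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol. 41, 1994.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
Assumptions~\ref{as:bounds} and~\ref{as:solvable} hold throughout this section. The letter $c$ denotes a positive constant that may change from line to line, while $c_0,\dots,c_4$ are fixed. All of them depend only on $h$, $\kappa$ and $A+B\bar K$, and never on $L$ or $M$. Put $r=(\kappa+h)/h$, and fix $p\in(1,2]$ with
\begin{equation}\label{eq:p}
r^{p-1}\Big(1-\frac1{2r}\Big)\le1-\frac1{4r}.
\end{equation}
We take $C$ so large that $L\ge C$ and $M\ge CL$ imply
\begin{equation}\label{eq:levels}
L\ge\frac{\kappa^2}h,\quad M\ge\max(4L,4rc_0),\quad\Big(\frac ML\Big)^{p-1}\ge\frac{16\Lambda c_3}h,
\end{equation}
where $c_0$, $c_3$ and $\Lambda$ are fixed below. Both lemmas hold for every $\bth$ and for \emph{arbitrary} forecasts $F_t\in\cP_t$.

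\begin{lemma}\label{lem:safe}
There is a recovery length $\tau\le c$ for which $m_t\le cM$ for all $t\le T+1$. Moreover, a recovery that starts at $t$ and is completed ends with $m_{t+\tau}\le M/(2r)$.
\end{lemma}
\begin{proof}
At every stage, $m_{t+1}\le am_t+\kappa$ with $a=(\kappa+\kappa^2)^2$. There are $c_0\ge1$ and $\varrho\in(0,1)$ such that $s$ consecutive uses of $\bar K$ give $m_{t+s}\le c_0(\varrho^sm_t+1)$. Choose $\tau\ge1$ with $c_0\varrho^\tau(a+1)\le1/(4r)$.

Stage $1$ is regular, since $m_1\le\kappa\le M$. After a regular stage, the second moment is at most $(a+1)M$. A recovery that starts there keeps it below $c_0(a+2)M$, and ends with
\[
m_{t+\tau}\le M/(4r)+c_0\le M/(2r).
\]
The next stage is therefore regular, and the claim follows by induction.
\end{proof}

Now fix a player $i$ and a strategy of that player, with trajectory $y_t$. Let $z_t=(x_t+y_t)/2$, and define
\begin{align*}
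e_t&=\E\|y_t-x_t\|^2,&\Gamma_t&=\E[z_tz_t^\tp-x_tx_t^\tp],\\
V_t&=\tr\big(\Sigma_t(P^i_t+hI)\big),&\Delta_t&=P^i_{t+1}-F^i_t .
\end{align*}
Since $P^i_{t+1}$ and $F^i_t$ lie between $0$ and $\kappa I$, we have $\|\Delta_t\|\le\kappa$. Likewise, $hm_t\le V_t\le rhm_t$. With $\bar M=4c_1M/h$, let
\begin{align*}
\chi_t&=\max\Big\{0,\ 1-\eta\log\frac{\max(e_t,\bar M)}{\bar M}\Big\}\in[0,1],\\
\Psi_t&=\mathbf 1_{\{m_t>4L\}}\,(rV_t/M)^{p-1}\,\Sigma_{t+1}.
\end{align*}
The stake is $S_t=0$ during recoveries, and at regular stages it is
\begin{equation}\label{eq:stake}
S_t=\frac{\Lambda\Psi_t-2\chi_{t+1}\Gamma_{t+1}}{c_4M}.
\end{equation}
The constants $c_1$, $\eta$, $\Lambda$ and $c_4$ are chosen in the next proof, in this order. The term in $\Gamma_{t+1}$ bets on forecast errors that would reward the deviation. The term $\Psi_t$ bets on errors that would trigger the safeguard. As in \eqref{eq:wealth}, let $Z_t=\prod_{s<t}(1+\tr(S_s\Delta_s))$.

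\begin{lemma}[Deviations yield bets]\label{lem:bet}
We have $\|S_t\|_1\le1/(2\kappa)$ for all $t$, and
\[
\Reg\le c_4M\log Z_{T+1}+cM\big(1+(L/M)^pT_L\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: two bounds on the saving at one stage.}
For a trajectory $x$ with inputs $u$, define the shifted stage cost
\[
f_t(x)=\E\big[\|x_{t+1}\|^2_{Q^i_{t+1}-hI}+\|u_t\|^2_{R_t^i}+h\|x_t\|^2\big].
\]
It is a quadratic form in the states and inputs, and $f_t(x)\ge h\E[\|x_t\|^2+\|x_{t+1}\|^2]$. The trajectories $z$ and $y-x$ carry the corresponding linear combinations of inputs. Let $\gamma_t=f_t(x)-f_t(y)$. Telescoping and Lemma~\ref{lem:safe} give
\begin{equation}\label{eq:tel}
\Reg=\sum_{t=1}^T\gamma_t+h\big(m_{T+1}-\E\|y_{T+1}\|^2\big)\le\sum_{t=1}^T\gamma_t+cM .
\end{equation}
We have $f_t(x)\le cM$ and $\E\|y_t\|^2\ge e_t/2-m_t$. Hence, for some $c_1\ge1$ and at every stage,
\begin{equation}\label{eq:crude}
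\gamma_t\le c_1M-\tfrac h2(e_t+e_{t+1}).
\end{equation}

Let $t$ be regular. The midpoint $z$ obeys \eqref{eq:sys}, and along it each opponent $j$ applies $K^j_tz_t$. In the stage game, the best reply of player $i$ to these inputs is $K^i_tz_t$. The noise $w_t$ is centred and independent of the current states and inputs. Therefore
\begin{equation}\label{eq:bellman}
f_t(z)+\E\|z_{t+1}\|^2_{F^i_t+hI}\ge\E\|z_t\|^2_{P^i_t+hI}+\beta_t,
\end{equation}
where $\beta_t=\tr((Q^i_{t+1}+F_t^i)\Omega)\le2\kappa^2$. Equality holds when $z$ is replaced by $x$. Put
\[
D_t=\tr\big(\Gamma_t(P^i_t+hI)\big),\quad\bar D_{t+1}=\tr\big(\Gamma_{t+1}(F^i_t+hI)\big).
\]
Subtracting the two versions of \eqref{eq:bellman} gives $f_t(x)-f_t(z)\le\bar D_{t+1}-D_t$. The parallelogram law gives $\gamma_t=2(f_t(x)-f_t(z))-\frac12f_t(y-x)$. Thus, at regular stages,
\begin{equation}\label{eq:fine}
\gamma_t\le2(\bar D_{t+1}-D_t)-\tfrac h2(e_t+e_{t+1}).
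\end{equation}

\emph{Step 2: cutting off large deviations.}
The matrix $\Gamma_t$ is the symmetric part of $\E(z_t-x_t)(z_t+x_t)^\tp$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:safe},
\begin{equation}\label{eq:gamma}
\|\Gamma_t\|_1^2\le c\,e_t(e_t+M).
\end{equation}
Let $t$ be regular, and let $\chi=\min(\chi_t,\chi_{t+1})$. If $\chi<1$, then $e_t+e_{t+1}>\bar M$, so \eqref{eq:crude} gives $\gamma_t\le-\frac h4(e_t+e_{t+1})$. Combine this, with weight $1-\chi$, and \eqref{eq:fine}, with weight $\chi$. In all cases we obtain
\[
\gamma_t\le2\chi\bar D_{t+1}-2\chi D_t-\tfrac h4(e_t+e_{t+1}).
\]
We now replace the first $\chi$ by $\chi_{t+1}$ and the second by $\chi_t$. Let $e^-\le e^+$ be the two numbers $\max(e_t,\bar M)$ and $\max(e_{t+1},\bar M)$. Only the term belonging to $e^-$ changes. Its weight changes by at most $\eta\log(e^+/e^-)$. By \eqref{eq:gamma}, its factor $D_t$ or $\bar D_{t+1}$ has modulus at most $ce^-$. The error is therefore at most
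\[
c\eta\,e^-\log(e^+/e^-)\le c\eta(e^+-e^-)\le c\eta(e_t+e_{t+1}),
\]
with $c$ independent of $\eta$. Fix $\eta>0$ so that $c\eta\le h/8$. Since $\bar D_{t+1}=D_{t+1}-\tr(\Gamma_{t+1}\Delta_t)$, we get
\begin{multline}\label{eq:dev}
\gamma_t-2\chi_{t+1}D_{t+1}+2\chi_tD_t\\
\le-2\chi_{t+1}\tr(\Gamma_{t+1}\Delta_t)-\tfrac h8e_{t+1}.
\end{multline}
If $\chi_t\ne0$, then $e_t\le\exp(1/\eta)\bar M$. So \eqref{eq:gamma} gives, for all $t\le T+1$,
\begin{equation}\label{eq:devsize}
\begin{gathered}
\|\chi_t\Gamma_t\|_1\le cM,\qquad\|\chi_t\Gamma_t\|_1^2\le cMe_t,\\
|2\chi_tD_t|\le c_2M .
\end{gathered}
\end{equation}

\emph{Step 3: growth of the nominal state.}
Let
\[
U_t=\mathbf 1_{\{m_t>4L\}}M^{1-p}V_t^p\le cM .
\]
Suppose that $t$ is regular and $m_t>4L$. Then $\beta_t\le hm_t/2$ by \eqref{eq:levels}. Write $\bar V_{t+1}=\tr(\Sigma_{t+1}(F_t^i+hI))$. The equality case of \eqref{eq:bellman} gives
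\[
hm_{t+1}\le\bar V_{t+1}\le V_t-\tfrac h2m_t\le\Big(1-\frac1{2r}\Big)V_t .
\]
In particular, $V_{t+1}\le rhm_{t+1}\le rV_t$. Using $V_{t+1}=\bar V_{t+1}+\tr(\Sigma_{t+1}\Delta_t)$ and \eqref{eq:p}, we find
\[
U_{t+1}\le\Big(\frac{rV_t}M\Big)^{p-1}V_{t+1}\le\Big(1-\frac1{4r}\Big)U_t+\tr(\Psi_t\Delta_t).
\]
Also $\|\Psi_t\|_1=(rV_t/M)^{p-1}m_{t+1}\le cU_t$.

If instead $m_t\le4L$, then $U_t=0$, $\Psi_t=0$ and $V_{t+1}\le cL$. Hence at every regular stage we have $\|\Psi_t\|_1\le cU_t$ and
\begin{equation}\label{eq:own}
U_{t+1}-U_t\le\tr(\Psi_t\Delta_t)-\frac{U_t}{4r}+c_3M\Big(\frac LM\Big)^p\mathbf 1_{\{m_{t+1}>4L\}}.
\end{equation}

\emph{Step 4: recoveries.}
Set $\Lambda=2(\tau c_1+2c_2)/h^p$ and
\[
X_t=\sum_{s<t}\gamma_s-2\chi_tD_t+\Lambda U_t .
\]
Then $X_1=0$, because $\Gamma_1=0$ and $m_1\le4L$. A recovery that starts at $t$ has $m_t>M\ge4L$, so $U_t\ge h^pM$. If it is completed, Lemma~\ref{lem:safe} gives $V_{t+\tau}\le hM/2$, so $U_{t+\tau}\le h^pM/2$. By \eqref{eq:crude} and \eqref{eq:devsize},
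\[
X_{t+\tau}-X_t\le\tau c_1M+2c_2M-\Lambda h^pM/2=0 .
\]
At most one recovery is cut short by the end of the game, and it increases $X$ by at most $cM$.

\emph{Step 5: regular stages.}
Suppose that $m_{t+1}>4L$ and $\E\|y_{t+1}\|^2\le L$. The triangle inequality in $L^2$ gives $e_{t+1}\ge L$. By \eqref{eq:levels}, it follows that $\Lambda c_3M(L/M)^p\le\frac h{16}e_{t+1}$.

Let $I_{t+1}$ indicate that time $t+1$ is counted in $T_L$, and let $b_t=\tr(S_t\Delta_t)$. Adding \eqref{eq:dev} to $\Lambda$ times \eqref{eq:own} now yields
\begin{multline*}
X_{t+1}-X_t\le c_4Mb_t-\Big(\frac h{16}e_{t+1}+\frac\Lambda{4r}U_t\Big)\\
+\Lambda c_3M(L/M)^pI_{t+1}.
\end{multline*}
Let $s_t=\kappa\|\Lambda\Psi_t-2\chi_{t+1}\Gamma_{t+1}\|_1$. By \eqref{eq:devsize} and $\|\Psi_t\|_1\le cU_t\le cM$, we can fix $c_4$ so that
\[
s_t\le\frac{c_4M}2,\qquad s_t^2\le c_4M\Big(\frac h{16}e_{t+1}+\frac\Lambda{4r}U_t\Big).
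\]
The first inequality is the claimed bound on $\|S_t\|_1$. Moreover, $|b_t|\le s_t/(c_4M)\le\frac12$, so the second inequality gives
\[
X_{t+1}-X_t\le c_4M(b_t-b_t^2)+cM(L/M)^pI_{t+1}.
\]
For $|b|\le\frac12$ we have $b-b^2\le\log(1+b)$. Sum over regular stages and recoveries, recalling that $S_t=0$ during the latter. This gives
\[
X_{T+1}\le c_4M\log Z_{T+1}+cM\big(1+(L/M)^pT_L\big).
\]
Finally, $\sum_t\gamma_t\le X_{T+1}+c_2M$, and \eqref{eq:tel} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:adv}}
Fix $\cH_t$ and the earlier forecasts. They determine $m_t$, whether stage $t$ is regular, and the random states of all trajectories up to time $t$.

The maps $F\mapsto K(\theta_t,F)$ and $F\mapsto\cR(\theta_t,F)$ are continuous on $\cP_t$. By dominated convergence, $x_{t+1}$ and the state $y_{t+1}$ of each rule are continuous in $F$ as elements of $L^2$. Hence $S_t^k(F)$ and $Z_t^k(F)$ are continuous. Lemma~\ref{lem:bet} gives $\|S_t^k\|_1\le1/(2\kappa)$ and $0<Z^k_t\le(3/2)^t$. The series defining $G_t$ therefore converges uniformly, and $G_t$ is continuous.

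By Brouwer's theorem, the map that sends $F$ to the Euclidean projection of $F+G_t(F)$ onto $\cP_t$ has a fixed point. Such a point solves \eqref{eq:vi}.

Whatever the next costs and forecast are, $P_{t+1}\in\cP_t$. Thus
\[
\sum_k\omega_kZ^k_{t+1}-\sum_k\omega_kZ_t^k=\langle G_t(F_t),P_{t+1}-F_t\rangle\le0 .
\]
The total wealth starts at one, so $Z^k_{T+1}\le1/\omega_k$ for every $k$. Lemmas~\ref{lem:safe} and~\ref{lem:bet} give the theorem. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:param}}
For each player, take a $\delta$-net of $[-1,1]^d$ in the maximum norm with at most $(3/\delta)^d$ points. Apply Theorem~\ref{thm:adv} to these rules with equal weights.

It suffices to consider a rule $\xi$ with positive regret. Its cost is at most $J^i(\Pi)\le cMT$, so $\E\|y_t\|^2\le Y:=cMT$ for all $t$. Let $\Phi(t,s)$ be the transition matrices of its closed loop. These are deterministic given $\bth$. For $1\le s<t$,
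\[
\E y_ty_t^\tp\succeq\Phi(t,s+1)\,\Omega\,\Phi(t,s+1)^\tp,
\]
so $\|\Phi(t,s+1)\|\le\sqrt{Y/h}$. A nearest net point $\xi'$ has a trajectory $y'$ with
\[
y'_t-y_t=\sum_{s<t}\Phi(t,s+1)B^i\big(\hat K^i_s(\xi')-\hat K^i_s(\xi)\big)y'_s .
\]
Put $\zeta=\max_t\|y'_t-y_t\|_{L^2}$ and $\alpha=T\kappa\ell\sqrt{Y/h}$. Then $\zeta\le\alpha\delta(\sqrt Y+\zeta)$, so $\zeta\le2\alpha\delta\sqrt Y$ when $\alpha\delta\le\frac12$. The joint inputs differ in $L^2$ by at most $(\kappa+\ell)\zeta+\ell\delta\sqrt Y$, and have $L^2$ norms at most $c\ell\sqrt Y$. The two costs therefore differ by at most $c\ell^3T^2Y^{3/2}\delta$.

Take $\delta=1/(c(\ell MT)^4)$ with $c$ large. Then the costs differ by at most one, and $\zeta\le\frac12$. In particular, $\max_t\E\|y_t\|^2\le L/4$ implies $\max_t\E\|y_t'\|^2\le L$, and hence $T_L=0$ for $\xi'$. In a $4L$-stable game, $T_L=0$ for every rule. Now apply \eqref{eq:main} to $\xi'$. \hfill$\blacksquare$

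\section{Proof of Theorem~\ref{thm:kl}}
We may assume that $\KL(\mu\|\nu)<\infty$. Fix any strategy of any player. Its stake $S_t$ and wealth $Z_t$ are bounded functions of $\cH_t$, and \eqref{eq:bayes} says that $\E_\nu[\Delta_t\mid\cH_t]=0$. Hence $\E_\nu Z_{T+1}=1$. By Jensen's inequality,
\begin{align*}
\E_\mu\log Z_{T+1}&=\KL(\mu\|\nu)+\E_\mu\log\frac{Z_{T+1}\,\nu(\bth)}{\mu(\bth)}\\
&\le\KL(\mu\|\nu).
\end{align*}
Average Lemma~\ref{lem:bet} over $\mu$. In general $T_L\le T$, and in a $4L$-stable game $T_L=0$. Taking the supremum over players and strategies proves both bounds. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
In these games $\Theta=R+1+F\ge1$, and
\[
K=-\frac{A(1+F)}{\Theta},\quad A+K=\frac{AR}{\Theta},\quad\cR=\frac{A^2R(1+F)}{\Theta}.
\]
Thus $|K|\le A$ and $\cR\le A^2R$, so both games are well posed, with $\bar K=-A$. In (i) we have $0\le A+K\le\frac12$, which gives uniform stability.

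Let $F_t^\mu$ and $K_t^\mu$ be the forecasts \eqref{eq:bayes} and the stage gains for the prior $\mu$, without the safeguard. Completing squares shows that $u_t=K^\mu_tx_t$ is optimal under $\mu$, and that every strategy satisfies
\begin{equation}\label{eq:squares}
\Gap_\mu(\Pi)=\sum_t\E_\mu\big[(R_t+1+F^\mu_t)\,\E(u_t-K_t^\mu x_t)^2\big].
\end{equation}
Under every strategy, $\E x_t^2\ge1$ for all $t$.

\emph{(i)} Let $\pi_j=\mu(b_j=1\mid b_1,\dots,b_{j-1})$. Backward induction gives $P_{3j}=0$ and $P_{3j-1}=b_j/2$. At $t=3j-2$ we thus have $F^\mu_t=\pi_j/2$ and $K_t^\mu=\varphi(\pi_j)$, where
\[
\varphi(q)=-\frac{2+q}{4+q},\qquad|\varphi'|\ge\frac2{25}\ \text{ on }[0,1].
\]
At this time, the number $\hat k_j=\E[u_tx_t]/\E x_t^2$ depends only on $\Pi$ and $b_1,\dots,b_{j-1}$. Choose $q_j\in[\frac14,\frac34]$ so that $\varphi(q_j)$ is nearest to $\hat k_j$. Let $\nu\in\mathcal M$ have the conditional probabilities $q_j$. For every $\mu\in\mathcal M$,
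\[
\E(u_t-K^\mu_tx_t)^2\ge\big(\hat k_j-\varphi(\pi_j)\big)^2\ge\frac4{625}(q_j-\pi_j)^2 .
\]
The relative entropy between Bernoulli laws with means $\pi_j$ and $q_j$ is at most
\[
\frac{(\pi_j-q_j)^2}{q_j(1-q_j)}\le\frac{16}3(\pi_j-q_j)^2 .
\]
The weight in \eqref{eq:squares} is at least $2$ at these times. The chain rule for relative entropy gives $\Gap_\mu(\Pi)\ge\frac3{1250}\KL(\mu\|\nu)$, which proves (i).

\emph{(ii)} Call a stage \emph{expensive} if $R_t=\bar R$. At such a stage $2\le\cR\le4(1+F)$, and at any other stage $\cR=0$. For $\alpha\in(0,\frac14)$, put
\[
\bar F=\frac{4\alpha}{1-4\alpha},\qquad\lambda=\frac{2\bar R}{\bar R+1+\bar F}.
\]
Choose $\alpha$ close to $\frac14$, and then $\bar R$ large, so that
\[
2\log\lambda>(1-\epsilon/2)\log(1/\alpha).
\]
Let $k=\lfloor(1-\epsilon/2)\log T/\log(1/\alpha)\rfloor$. Let $s$ be the first time before $T$ that completes a run of $k$ expensive stages, with $s=\infty$ if there is none.

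Under $\mu_1$, the stages are independently expensive with probability $\alpha$. The law $\mu_2$ is the same, except that $R_{s+1}=0$ when $s<\infty$. The two laws agree up to time $s$. There are $\lfloor(T-1)/k\rfloor$ disjoint blocks of length $k$ before $T$, and $\alpha^k\ge T^{-1+\epsilon/2}$. Hence $\Pr(s<\infty)\to1$ as $T\to\infty$.

Let $\nu=(\mu_1+\mu_2)/2$, and let $\Pi^\nu$ be the optimal strategy $u_t=K_t^\nu x_t$. The sum $\Gap_{\mu_1}+\Gap_{\mu_2}$ differs from $2\E_\nu J$ by a constant, so $\Pi^\nu$ minimises it. For every $\Pi$, therefore,
\[
\Gap_{\mu_1}(\Pi)+\Gap_{\mu_2}(\Pi)\ge\Gap_{\mu_2}(\Pi^\nu).
\]

Under $\nu$, the conditional probability that the next stage is expensive never exceeds $\alpha$. Since $4\alpha(1+\bar F)=\bar F$, backward induction gives $F_t^\nu\le\bar F$. Hence $A+K_t^\nu\ge\lambda$ at expensive stages, and $\E x_s^2\ge\lambda^{2(k-1)}$ under $\Pi^\nu$ whenever $s<\infty$.

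At time $s$ we have $F_s^{\mu_2}=0$, whereas $F_s^\nu\ge\frac\alpha2\cdot2=\alpha$. So $|K^\nu_s-K_s^{\mu_2}|\ge c'$ for some $c'>0$ that depends only on $\alpha$ and $\bar R$. By \eqref{eq:squares},
\[
\Gap_{\mu_2}(\Pi^\nu)\ge c'^2\lambda^{2(k-1)}\Pr(s<\infty).
\]
For large $T$, this is at least a positive constant times $T^{(1-\epsilon/2)^2}$. Since $(1-\epsilon/2)^2>1-\epsilon$, it eventually exceeds $2T^{1-\epsilon}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:classes}}
In each case we find a compact convex set $\cP\ni0$ such that $\Theta$ is invertible on $\cC\times\cP$ and $\cR(\cC\times\cP)\subseteq\cP$. Then $\cP_t\subseteq\cP$ for all $t$ and $T$, and compactness bounds $K$ and $\cR$.

\emph{(a)} Here $0\prec R^{\rm p}\preceq\kappa I$ and $R^i\preceq R^{\rm p}$. Let $\bar A=A+B\bar K$, and let $X$ solve
\[
X=\kappa\bar K^\tp\bar K+\bar A^\tp(\kappa I+X)\bar A .
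\]
Take $\cP=\{(F,\dots,F):0\preceq F\preceq X\}$. On this set, $\Theta=R^{\rm p}+B^\tp(Q+F)B\succ0$. The gain $K$ minimises
\[
K^\tp R^{\rm p}K+(A+BK)^\tp(Q+F)(A+BK)
\]
in the semidefinite order. Comparison with $\bar K$ gives $\cR^i\preceq X$.

The $\cR^i$ coincide when $R^i=R$. In the other case, put $Y=(Q+F)(A+BK)$. Then $K^i=-[R^i]_{ii}^{-1}B^{i\tp}Y$. So $K^\tp R^iK=Y^\tp B^i[R^i]_{ii}^{-1}B^{i\tp}Y$ does not depend on $i$, and the $\cR^i$ coincide again.

\emph{(b)} For any $F\ge0$, let $g_i=(B^i)^2(Q^i+F^i)/[R^i]_{ii}$ and $g=\sum_ig_i$. Then $\det\Theta=(1+g)\prod_i[R^i]_{ii}>0$, and
\[
A+BK=\frac A{1+g},\qquad B^iK^i=-\frac{Ag_i}{1+g}.
\]
It follows that $|K^i|\le|A/B^i|$ and
\[
(Q^i+F^i)(A+BK)^2\le A^2[R^i]_{ii}/(B^i)^2 .
\]
So $\cR$ is bounded uniformly over $F\ge0$, and a large cube serves as $\cP$. Under the stated inequality, $|A+BK|$ is bounded by a constant less than one.

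\emph{(c)} Let $\varrho=(1+\|A\|)/2$ and $X=(1+\kappa)/(1-\varrho^2)$. Take $\cP=\{F:0\preceq F^i\preceq XI\text{ for all }i\}$. As $\|B\|\to0$, we have $\Theta\to R^{\rm p}$ and $K\to0$ uniformly on $\cC\times\cP$. For small $\|B\|$, it follows that $\Theta$ is invertible, $\|A+BK\|\le\varrho<1$, and
\[
\|\cR^i\|\le1+\varrho^2(\kappa+X)\le X .
\]
This gives both invariance and uniform stability. \hfill$\blacksquare$

\end{document}
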